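# A Sharp Trade-off between Pairs and ERM Calls in Learning from Noisy Similarity and Unlabeled Data with Nearly Balanced Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

In nSU classification, a binary classifier is trained from noisy similar (nS) pairs and unlabeled (U) points. The method of Wu et al. (2022) needs only one pointwise empirical risk minimization (ERM), but its error bound diverges as the class-prior $\pi_+$ approaches $1/2$. We determine how far this can be repaired by learners that access the hypothesis class through a weighted ERM oracle. Consider $N$ classifiers, the best of which has risk at most $\eta$, and $n$ pairs with noise rate $\rho$. Assume that $\rho,\eta<1/2$ are fixed, that $\rho$, $\eta$ and $\pi_+$ are known, that $\pi_+\to1/2$, and that the number $n_{\mathrm U}$ of unlabeled points satisfies $\ln N\ll n\ll n_{\mathrm U}\le N^{o(1)}$. To leading order, the worst-case boundary for learning with $T$ oracle calls is

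$$n(1-2\rho)^2(1-2\eta)^2(2\pi_+-1)^2+\big[1+(1-2\rho)(1-2\eta)^2\big]\ln T=\ln N .$$

Below it, no learner does asymptotically better than random guessing. Above it, we attain excess risk $O(\sqrt{\ln N/n})$ up to a swap of the class names. Thus balanced realizable problems require $N^{1/(2-2\rho)+o(1)}$ calls, whereas one call suffices with class labels. For arbitrarily large samples we prove a second lower bound, which is sharp for clean realizable data and for subpolynomially many calls.

**Keywords:** similarity learning, label noise, oracle complexity, lower bound

## 1. Introduction

Weakly supervised learning often proceeds by rewriting the classification risk in terms of the available data. The rewritten risk is a weighted sum of pointwise losses, so it can be handed to a supervised solver. Bao et al. (2018) did this for similar pairs and unlabeled points. Wu et al. (2022) extended the approach to nSU data, in which a fraction $\rho$ of the supposedly similar pairs is dissimilar.

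These estimators compare the marginal distribution of the paired points with that of the unlabeled points. The two coincide when $\pi_+=1/2$. Wu et al. therefore exclude this case, and their error bound contains the factor

$$A=\frac{\pi_{\mathrm s}(1-\pi_{\mathrm s})}{(1-\rho-\pi_{\mathrm s})(2\pi_+-1)},\qquad \pi_{\mathrm s}=\pi_+^2+(1-\pi_+)^2 .$$

However, the dependence within a pair remains informative when the classes are balanced. Bao et al. (2022) exploit it, for similar and dissimilar pairs, by minimizing a loss of the product $f(x)f(x')$. That objective is no longer a supervised learning problem.

In this paper, we ask whether the factor $A$ can be avoided while keeping the reduction to supervised learning. We allow any number of adaptive rounds of reweighting, pseudo-labeling or boosting, and count only the calls to the solver. Our contributions, all for finite classes in the nearly balanced regime of Assumption 2, are as follows:

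- We give a learner with excess risk $O(\sqrt{\ln N/n})$, up to a swap of the class names, everywhere above the boundary in the abstract (Theorem 1). If the first term of the boundary exceeds $\ln N$ by a constant factor, two calls suffice and no swap is needed.
- We prove a matching lower bound for sample sizes $N^{o(1)}$ (Theorem 2). It is unconditional and covers adaptive, randomized and improper learners.
- We prove a lower bound with no upper limit on the sample sizes (Theorem 3). It shows that the sample size of order $A^2\ln N$ needed by the existing method is necessary for every learner making $N^{o(1)}$ calls, and it identifies the exact constant.

Section 2 sets up the problem and reviews earlier work. Section 3 presents the learner, Section 4 the lower bounds, and Section 5 their consequences. Section 6 concludes, and the appendices contain the proofs.

## 2. Problem Setup and Related Work

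We first fix the data model and the way in which a learner accesses the class.

### 2.1 Preliminaries

Let $(X,Y)\sim\mathcal D$ take values in $\mathcal X\times\{\pm1\}$. Put $\pi_+=\Pr(Y=1)\ge1/2$ and $\mu=2\pi_+-1$. For a classifier $f:\mathcal X\to\{\pm1\}$, define

$$R(f)=\Pr(f(X)\ne Y),\qquad b_f=\mathbb E f(X),\qquad c_f=\mathbb E[f(X)Y]=1-2R(f).$$

When $\mu=0$, similarity data cannot reveal the names of the classes. We therefore also use the risk up to a swap,

$$\bar R(f)=\min\{R(f),1-R(f)\}=(1-|c_f|)/2 .$$

A lower bound on $\bar R$ is also a lower bound on $R$.

### 2.2 nSU Data and the ERM Oracle

**Assumption 1** (nSU data; Wu et al., 2022). *Let $p_{\mathrm s}$ and $p_{\mathrm d}$ be the laws of $(X,X')$ for two independent draws from $\mathcal D$, conditioned on $Y=Y'$ and on $Y\neq Y'$, respectively. The learner receives $n$ pairs $(x_i,x_i')$ from $\tilde p_{\mathrm s}=(1-\rho)p_{\mathrm s}+\rho p_{\mathrm d}$ and $n_{\mathrm U}$ points $u_j$ from the law of $X$, all independent.*

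**Definition 1** (ERM oracle). *Given finitely many points $z_j$ and real weights $w_j$, an ERM oracle for $\mathcal F$ returns some $f\in\mathcal F$ that maximizes $\sum_jw_jf(z_j)$.*

This is weighted ERM with labels $\operatorname{sign}(w_j)$. Since classifiers are binary, every objective $\sum_j\ell_j(f(z_j))$ has this form up to an additive constant, whatever the losses $\ell_j$ are.

An *instance* consists of a class $\mathcal F$ of at most $N$ classifiers, an ERM oracle for it, and a distribution $\mathcal D$ with class-prior $\pi_+$ and $\min_{f\in\mathcal F}R(f)\le\eta$. A *learner* knows $\mathcal X,N,\rho,\pi_+,\eta$ and sees $\mathcal F$ only through the oracle. It may be randomized, compute without limit, evaluate returned classifiers anywhere, and output any classifier $\hat f$. Write

$$L=\ln N,\qquad\lambda=1-2\rho,\qquad\Gamma=1-2\eta,\qquad\kappa=\lambda\Gamma^2 .$$

**Assumption 2** (Nearly balanced regime). *The numbers $\rho,\eta\in[0,1/2)$ are fixed. As $N\to\infty$, we have $\mu\to0$, $n/L\to\infty$, $n_{\mathrm U}/n\to\infty$, and*

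$$\frac{n\lambda^2\Gamma^2\mu^2}{L}\longrightarrow s\in[0,\infty].$$

Exactly balanced classes are included, with $s=0$. All $o(1)$ terms are uniform over instances and learners. For $s\le1$, the critical exponent is

$$\tau^*=\frac{1-s}{1+\kappa}.$$

### 2.3 Related Work

First, the risk estimators of Bao et al. (2018), Shimada et al. (2021) and Wu et al. (2022) use one pointwise minimization and require $\pi_+\ne1/2$. Lu et al. (2019) showed that the risk cannot be rewritten from a single unlabeled set. Bao et al. (2022) handle balanced classes with a pairwise objective and obtain a bound of order $n^{-1/4}$. Ritchie et al. (2020) estimate mixtures from paired observations. To our knowledge, no lower bound on the number of supervised problems needed for similarity learning was known.

Second, Hazan and Koren (2016) proved that online learning with an optimization oracle takes time $\tilde\Theta(\sqrt N)$. Black-box ERM lower bounds have recently been given for multicalibration (Okoroafor, 2026) and for instance-optimal learning (Dughmi and Pour, 2026). Like Dughmi and Pour, we hide one random hypothesis behind others that the oracle returns instead. The closest separation between pairwise and pointwise learning comes from reinforcement learning. Rohatgi and Foster (2025) relate exploration to regression on pairs of contexts, and Golowich et al. (2024) show that regression on single contexts is insufficient for exploration. That separation rests on a cryptographic assumption and concerns latent-state decoders. Ours is a black-box result for binary classes, with exact exponents.

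Third, several of our tools are classical.

- Using a weak classifier on one view to label the other is due to Blum and Mitchell (1998).
- Random linear objectives were used for norm maximization by Brieden et al. (2001), and our listing procedure follows Lawler (1972).
- The halfspace estimates follow ideas of Haussler and Welzl (1987) and Dyer et al. (1992).
- Hypercontractivity similarly determines exponents in near-neighbor search (Andoni et al., 2017).
- The exchange step in Theorem 3 uses the asummability of threshold functions (Elgot, 1961).

## 3. Learning from nSU Data with an ERM Oracle

We express the risk through a reference classifier and then show how to find a useful reference.

### 3.1 Risk Expression with a Reference Classifier

Let $\theta=(\lambda-\mu^2)/(1-\mu^4)$, so that $\theta\to\lambda$.

**Lemma 1.** *For all classifiers $f$ and $g$,*

$$\mathbb E_{\tilde p_{\mathrm s}}[f(X)g(X')]-(1-\theta\mu^2)b_fb_g=\theta c_fc_g. \tag{1}$$

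The proof is in Appendix A. With $\hat b_f=n_{\mathrm U}^{-1}\sum_jf(u_j)$, we estimate Eq. (1) by

$$\hat S(f,g)=\frac1{2n}\sum_{i=1}^n\big[f(x_i)g(x_i')+f(x_i')g(x_i)\big]-(1-\theta\mu^2)\hat b_f\hat b_g .$$

For fixed $g$, one oracle call maximizes $\hat S(\cdot,g)$. With the zero-one loss, the estimator of Wu et al. equals $\frac12-A\hat S(f,1)$, and $A=1/(2\theta\mu)$. In other words, it uses the reference $g\equiv1$, whose correlation with the label is only $\mu$. Any reference with $|c_g|$ bounded away from zero removes the factor $A$.

### 3.2 Finding a Reference Classifier

Let $q_i(f)=f(x_i)+f(x_i')$, and let $\bar q(f)$ be its average over $i$. For independent standard Gaussians $\xi_{ji}$, define

$$U(f)=\sqrt{2n}\,\hat S(f,1),\qquad V_j(f)=\frac1{\sqrt{2n}}\sum_{i=1}^n\xi_{ji}\big(q_i(f)-\bar q(f)\big).$$

A good classifier has a larger mean of $U$ than an uninformative one. It also has a larger variance of $V_j$ than an uninformative one with the same $b_f$. We combine the two effects.

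Given $s\le1$ and $\tau>\tau^*$, fix $\tau'\in(\tau^*,\tau)$ and set

$$r=s+(1+\kappa)\tau'>1,\qquad \epsilon=\min\Big\{\frac\Gamma2,\frac{\Gamma^2(\sqrt r-1)}6\Big\},\qquad J=\lceil N^{\tau'}\rceil,\qquad m=\Big\lceil\frac{8L}\Gamma\Big\rceil .$$

For $j\le J$ and $a\in\{-1,-1+\frac1m,\dots,1\}$, consider the scores

$$Z_j(f)=\frac{\sqrt s\,U(f)+\sqrt{r-s}\,V_j(f)}{\sqrt{2rL}},\qquad G_{j,a}(f)=\sqrt{1-a^2}\,Z_j(f)+a\,\hat b_f .$$

They are linear in $f$. The parameter $a$ is a guess of $b_f$ for the best classifier. A high score for that classifier may come with still higher scores for uninformative classifiers correlated with it. We therefore list high-scoring classifiers instead of taking only a maximizer.

**Lemma 2.** *Let $G$ be a linear score and $h$ a threshold. For each pattern $(f(u_1),\dots,f(u_m))$ realized by some $f\in\mathcal F$ with $G(f)\ge h$, one such $f$ can be listed. If the procedure ends, or is stopped, after listing $i$ classifiers, it has made at most $1+2mi$ calls.*

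The proof is in Appendix A.

**Algorithm 1** nSU classification with an ERM oracle.

*If $s>1$:*

- **Stage 1.** Let $g$ maximize $\hat S(\cdot,1)$.
- **Stage 2.** Return a maximizer $\hat f$ of $\hat S(\cdot,g)$.

*If $s\le1$:*

- **Stage 1.** For each $(j,a)$ in turn, apply Lemma 2 to $G_{j,a}$ with $h=1+5\epsilon/\Gamma$. Stop as soon as the lists have more than $(2m+1)LJ$ entries in total. Let $g$ maximize $\hat S(g,g)$ among the listed classifiers. If there are none, take $g\equiv1$.
- **Stage 2.** Using two calls, return a maximizer $\hat f$ of $|\hat S(\cdot,g)|$.

### 3.3 Error Bound

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(i) If $s>1$, Algorithm 1 makes two calls. On every instance, with probability $1-o(1)$,*

$$R(\hat f)-\min_{f\in\mathcal F}R(f)\le C\sqrt{L/n}.$$

*(ii) If $s\le1$ and $\tau>\tau^*$, Algorithm 1 makes at most $N^\tau$ calls for large $N$. On every instance, with probability $1-o(1)$,*

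$$\bar R(\hat f)-\min_{f\in\mathcal F}\bar R(f)\le C\sqrt{L/n}.$$

*The constant $C$ depends only on $\rho,\eta,s$ and, in (ii), on $\tau'$.*

The proof is in Appendix B.

## 4. Lower Bound Analysis

We now show that the number of calls in Theorem 1 cannot be reduced.

**Theorem 2.** *Let Assumptions 1 and 2 hold with $s<1$ and $n_{\mathrm U}=N^{o(1)}$. Let $\tau<\tau^*$. For every learner making at most $N^\tau$ calls, there is an instance on which*

$$\mathbb E\bar R(\hat f)\ge\tfrac12-o(1).$$

**Theorem 3.** *Let Assumptions 1 and 2 hold with $s<1$, with no upper limit on $n$ or $n_{\mathrm U}$. Then the conclusion of Theorem 2 holds for every $\tau<(1-s)/2$.*

Both theorems use the same construction.

### 4.1 The Hard Instance

Let $k=2n+n_{\mathrm U}$, $M=k^4$ and $\mathcal X=\{1,\dots,M\}$. Classifiers are points of the cube $\{\pm1\}^M$, and oracle queries are vectors $w\in\mathbb R^M$. Let $\nu_a$ denote the law on $\{\pm1\}$ with mean $a$. Put $b=\Gamma\mu$ and $P_0=\nu_b^{\otimes M}$.

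Draw *decoys* $f_1,\dots,f_{N-1}$ and a *target* $f^*$ independently from $P_0$, conditioning $f^*$ to be nonconstant. The class is the list $(f_1,\dots,f_{N-1},f^*)$. The oracle returns the first maximizer in the list, without its index.

To define $\mathcal D$, draw $Y\sim\nu_\mu$ and flip it with probability $\eta$ to obtain $\tilde Y$. Then draw $X$ uniformly from $\{x:f^*(x)=\tilde Y\}$. The class-prior is exactly $\pi_+$, and $R(f^*)=\eta$.

For a noisy similar pair, let $\Pi$ be the law of $(\tilde Y,\tilde Y')$. By Eq. (2) in Appendix A, its two means and its correlation coefficient are

$$\beta=b+\theta\Gamma\mu(1-\mu^2),\qquad\kappa_N=\frac{\kappa-\beta^2}{1-\beta^2}\longrightarrow\kappa .$$

We analyze a slightly simpler *ideal experiment*. The decoys are as above. The sample consists of $k$ distinct uniformly random points, independent of the decoys. Given these, $f^*$ has the following law $P$: each pair $(f^*(x_i),f^*(x_i'))$ has law $\Pi$, every other coordinate has law $\nu_b$, and these blocks are independent.

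### 4.2 Reduction to a Union of Halfspaces

Run a learner making at most $T$ calls with the oracle for the decoys alone, and let $w_1,w_2,\dots$ be its queries. Define

$$H_t=\Big\{g\in\{\pm1\}^M:\langle w_t,g\rangle>\max_{i<N}\langle w_t,f_i\rangle\Big\},\qquad\mathcal U=\bigcup_tH_t .$$

Unless $f^*\in\mathcal U$, adding the target to the list changes no answer.

**Lemma 3.** *Averaged over the random instance,*

$$\mathbb E[1-2\bar R(\hat f)]\le\mathbb E[P(\mathcal U)]+o(1),$$

*where the right-hand side refers to the ideal experiment.*

Let $I$ and $I'$ be the sets of first and second members of the pairs. Let $P_1$ be the product measure with the marginals of $P$, namely $\nu_\beta$ on $I\cup I'$ and $\nu_b$ elsewhere. For $B\in\{I,I'\}$, put

$$W_B(g)=\sum_{x\in B}\ln\frac{\nu_\beta(g(x))}{\nu_b(g(x))}.$$

With $D$ denoting Kullback–Leibler divergence, define

$$K=nD(\nu_\beta\|\nu_b),\qquad\mathcal T=\{g:\ W_I(g)\le K+L^{2/3},\ W_{I'}(g)\le K+L^{2/3}\}.$$

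**Lemma 4.** *If $s<1$, then $P(\mathcal T)=1-o(1)$, and $P_1(g)\le N^{s+o(1)}P_0(g)$ for all $g\in\mathcal T$.*

**Lemma 5.** *If $s<1$ and $H$ is a halfspace with $P_0(H)\le N^{-1+o(1)}$, then*

$$P(H\cap\mathcal T)\le N^{-\tau^*+o(1)}.$$

Lemma 4 measures what the shift of the marginals can contribute. Lemma 5 adds the contribution of the dependence within pairs. Appendix C proves Lemmas 3–5, and Appendices D and E prove the two theorems.

## 5. Consequences for nSU Classification

The following statements combine Theorems 1–3, under Assumptions 1 and 2.

**Corollary 1** (Balanced classes). *Let $\pi_+=1/2$, $\eta=0$ and $n_{\mathrm U}=N^{o(1)}$. In the worst case, attaining vanishing $\bar R$ takes*

$$N^{1/(2-2\rho)+o(1)}$$

*calls, and any smaller exponent gives no asymptotic advantage over guessing. For $\rho=0$, this holds without the upper limit on the sample sizes.*

The cost is about $N^{1/2}$ for clean pairs and $N^{5/8}$ at noise rate $0.2$. The exponent tends to one as $\rho\to1/2$. In contrast, the statistical error stays $O(\sqrt{L/n})$ for each fixed $\rho<1/2$.

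**Corollary 2** (The factor $A$). *Let $\mu>0$ and*

$$n^*=\frac{\ln N}{(1-2\rho)^2(1-2\eta)^2(2\pi_+-1)^2}=(4+o(1))\frac{A^2\ln N}{(1-2\eta)^2}.$$

*If $\lim n/n^*<1$, every learner making $N^{o(1)}$ calls has $\mathbb E\bar R(\hat f)\ge1/2-o(1)$ on some instance. If $\lim n/n^*>1$, two calls give excess risk $O(\sqrt{L/n})$ with probability $1-o(1)$.*

For a finite class, Theorem 4 of Wu et al. gives a bound of order $A\sqrt{L/n}$. Corollary 2 shows how far this can be improved. Above $n^*$, their estimator followed by one further call removes $A$ from the rate. Below $n^*$, no scheme with subpolynomially many calls learns at all in the worst case, although $O(L/\varepsilon^2)$ pairs carry enough information for excess $\bar R$ at most $\varepsilon$.

## 6. Conclusion

We found the leading-order trade-off between noisy similar pairs and ERM calls for nearly balanced classes and sample sizes $N^{o(1)}$. It shows that the failure of risk rewriting at $\pi_+=1/2$ is a computational obstacle shared by all black-box reductions to supervised learning.

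Three limitations remain.

- The hard class is random, so our results do not bound the running time for a particular model such as linear classifiers.
- Our learner uses known parameters and more unlabeled points than pairs.
- For sample sizes beyond $N^{o(1)}$ and $\kappa<1$, we only place the exponent between $(1-s)/2$ and $(1-s)/(1+\kappa)$.

## Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Two independent labels agree with probability $(1+\mu^2)/2$. Relative to $\mathcal D\otimes\mathcal D$, a noisy pair with its hidden labels therefore has density

$$(1-\rho)\frac{1+yy'}{1+\mu^2}+\rho\frac{1-yy'}{1-\mu^2}=1+\theta(yy'-\mu^2). \tag{2}$$

Integrating $f(x)g(x')$ against it gives Eq. (1). ∎

To verify the connection with Wu et al., note that $\theta=(1-\rho-\pi_{\mathrm s})/(2\pi_{\mathrm s}(1-\pi_{\mathrm s}))$. The constants $A,B,C$ in their Eqs. (16)–(18) then satisfy $A=1/(2\theta\mu)$, $B-C=1$ and $B+C=-2A(1-\theta\mu^2)$. Substituting $\ell(f,y)=(1-yf)/2$ in their estimator gives $\frac12-A\hat S(f,1)$.

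**Proof of Lemma 2.** Call a prefix $(y_1,\dots,y_i)$ *live* if some $f\in\mathcal F$ has $G(f)\ge h$ and $f(u_l)=y_l$ for all $l\le i$. Choose $\Omega$ larger than the sum of the absolute weights of $G$, and query

$$G(f)+\Omega\sum_{l\le i}y_lf(u_l).$$

If any classifier matches the prefix, the answer maximizes $G$ among those that do. One call thus decides whether the prefix is live and supplies a witness if it is.

Search the live prefixes depth first, and list the witness at each live prefix of length $m$. The empty prefix costs one call, and each expanded prefix costs two. Every expanded prefix is one of the $m$ ancestors of a listed pattern. ∎

## Appendix B. Proof of Theorem 1

Throughout, $N$ is large and $f^*\in\mathcal F$ satisfies $c_{f^*}\ge\Gamma$.

**Step 1: concentration.** Put $\sigma_f^2=\frac12\operatorname{Var}q_1(f)$. Applying Eq. (1) with $g=f$ and with $g\equiv1$ gives, uniformly in $f$,

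$$\sigma_f^2=1-b_f^2+\lambda c_f^2+o(1),\qquad\mathbb EU(f)=\sqrt{2n}\,\theta\mu c_f. \tag{3}$$

Given the data, the $V_j(f)$ are independent over $j$ and have law $\mathcal N(0,\hat\sigma_f^2)$, where $\hat\sigma_f^2=\frac1{2n}\sum_i(q_i(f)-\bar q(f))^2$.

By Hoeffding's inequality and a union bound, there is an event $\mathcal E$ of probability $1-o(1)$ on which, for all $f,g\in\mathcal F$,

$$|\hat S(f,g)-\theta c_fc_g|\le\Delta,\qquad|\hat b_f-b_f|\le\Delta,\qquad|\hat\sigma_f^2-\sigma_f^2|\le\Delta. \tag{4}$$

Here $\Delta=C_0\sqrt{L/n}\to0$ and $C_0$ is absolute.

A centered variable $\chi$ with $|\chi|\le4$ satisfies $\ln\mathbb Ee^{y\chi}\le\frac12y^2e^{4|y|}\operatorname{Var}\chi$. Apply this to the pairs with $y=t/\sqrt{2n}$, and apply Hoeffding's lemma to the unlabeled points. Since $L\ll n\ll n_{\mathrm U}$, for $t=O(\sqrt L)$ we obtain

$$\ln\mathbb Ee^{t(U(f)-\mathbb EU(f))}\le\tfrac12t^2(\sigma_f^2+o(1)). \tag{5}$$

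Put $a_N=\sqrt{2n}\,\theta\mu\Gamma$, so that $a_N/\sqrt{2L}\to\sqrt s$. The variance of $U(f^*)$ is bounded, so with probability $1-o(1)$,

$$U(f^*)\ge a_N-L^{1/4}. \tag{6}$$

**Step 2: the case $s>1$.** Choose $\epsilon\in(0,\Gamma)$ with $\sqrt s(1-\epsilon/\Gamma)>1+2\epsilon$. Let $v_f=1+|c_f|+\epsilon\le3$. By Eq. (3),

$$\sigma_f^2+o(1)\le(v_f-\epsilon/2)^2\le(1-\epsilon/6)v_f^2 .$$

Taking $t=\sqrt{2L}/v_f$ in Eq. (5) gives

$$\Pr\big(U(f)>a_Nc_f/\Gamma+\sqrt{2L}\,v_f\big)\le N^{-1-\epsilon/6}.$$

Since $a_N/\Gamma\ge\sqrt{2L}$, the threshold in this display is nondecreasing in $c_f$. Hence, with probability $1-o(1)$, every $f\in\mathcal F$ with $c_f<\epsilon$ satisfies

$$U(f)\le a_N\epsilon/\Gamma+\sqrt{2L}(1+2\epsilon)<a_N-L^{1/4}.$$

By Eq. (6), the reference then has $c_g\ge\epsilon$. On $\mathcal E$, Stage 2 gives $c_{\hat f}\ge\max_{f\in\mathcal F}c_f-2\Delta/(\theta\epsilon)$. This proves (i).

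**Step 3: for $s\le1$, few uninformative classifiers pass the threshold.** Use the parameters of Section 3.2, and call $f\in\mathcal F$ *bad* if $|c_f|<\epsilon$. For bad $f$, put $v_f=\sqrt{1-b_f^2}+2\epsilon$. Then $\sigma_f^2+o(1)\le v_f^2$.

Condition on the data to integrate out $V_j$, and then use Eqs. (4) and (5). For $t=O(\sqrt L)$,

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\exp\big(t\sqrt{2L}\,(Z_j(f)-\mathbb EZ_j(f))\big)\Big]\le e^{t^2v_f^2/2}.$$

Moreover, $|\mathbb EZ_j(f)|\le2\epsilon/\Gamma$ by Eq. (3). Taking $t=\sqrt{2L}/v_f$ yields

$$\Pr\Big(\mathcal E,\ Z_j(f)>\sqrt{1-b_f^2}+4\epsilon/\Gamma\Big)\le1/N. \tag{7}$$

By Markov's inequality, with probability $1-o(1)$ the inequality inside Eq. (7) holds for at most $LJ$ pairs $(j,f)$ with $f$ bad. For every other such pair and every $a$, Cauchy–Schwarz gives, on $\mathcal E$,

$$G_{j,a}(f)\le\sqrt{1-a^2}\sqrt{1-b_f^2}+ab_f+4\epsilon/\Gamma+\Delta\le1+4\epsilon/\Gamma+\Delta<h .$$

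The lists therefore contain at most $(2m+1)LJ$ bad entries.

**Step 4: $f^*$ passes the threshold.** Write $b_*=b_{f^*}$. Since $|b_*|\le\mu+2\eta$, we have $1-b_*^2\ge\Gamma-o(1)$. On $\mathcal E$,

$$\hat\sigma_{f^*}^2\ge1-b_*^2+\kappa-o(1)\ge(1-b_*^2)(1+\kappa)-o(1).$$

The maximum of $J$ independent standard Gaussians is $(1+o(1))\sqrt{2\tau'L}$ in probability. Together with Eq. (6) and $r-s=(1+\kappa)\tau'$, this shows that, with probability $1-o(1)$, some $j$ satisfies

$$Z_j(f^*)\ge\frac{s+(r-s)\sqrt{1-b_*^2}}{\sqrt r}-o(1)\ge\sqrt r\sqrt{1-b_*^2}-o(1).$$

For the grid point $a$ nearest to $b_*$, it follows that

$$G_{j,a}(f^*)\ge\sqrt r(1-b_*^2)+b_*^2-o(1)\ge1+(\sqrt r-1)\Gamma-o(1)>h .$$

**Step 5: completing the proof.** A bad classifier disagrees with $f^*$ on a set of probability at least $(\Gamma-\epsilon)/2\ge\Gamma/4$. The probability that some bad classifier agrees with $f^*$ on $u_1,\dots,u_m$ is thus at most $Ne^{-m\Gamma/4}\le1/N$.

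If Stage 1 stops early, Step 3 shows that some entry is not bad. Otherwise, Step 4 shows that some entry has the pattern of $f^*$, and this entry is not bad. In both cases, Eq. (4) gives $\theta c_g^2\ge\theta\epsilon^2-2\Delta$, so $|c_g|\ge\epsilon/2$. Stage 2 then gives

$$|c_{\hat f}|\ge\max_{f\in\mathcal F}|c_f|-4\Delta/(\theta\epsilon).$$

Finally, by Lemma 2, the algorithm always makes $O(m^2LJ)=O(L^3N^{\tau'})$ calls. This is at most $N^\tau$ for large $N$, which proves (ii). ∎

## Appendix C. Proofs of Lemmas 3–5

We take $N$ large enough that $|b|\le1/2$ and $\kappa_N\in(0,1]$.

**Proof of Lemma 3.** Denote all sample points by $z_1,\dots,z_k$. Let $\Pi_k$ be the joint law of their flipped labels, and let $M_a=|\{x:f^*(x)=a\}|$.

Consider the event that the $z_j$ are distinct and that $|M_a/(M\nu_b(a))-1|\le M^{-1/3}$ for both $a=\pm1$. In the actual experiment it has probability $1-o(1)$, by Hoeffding's inequality and $k^2/M\to0$. On this event, the actual probability of an outcome $(f^*,z)$ is

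$$(1+o(1))\,P_0(f^*)\,\Pi_k(f^*(z))\prod_jM_{f^*(z_j)}^{-1},$$

where the first factor comes from excluding constant targets. Its ideal probability is at least

$$M^{-k}P_0(f^*)\,\Pi_k(f^*(z))\prod_j\nu_b(f^*(z_j))^{-1}.$$

The ratio of ideal to actual probability is at least $(1-o(1))(1-M^{-1/3})^k=1-o(1)$. Hence the two experiments are within $o(1)$ in total variation.

Let $\hat f_0$ be the output of the run with the decoys alone. If $f^*\notin\mathcal U$, induction over the calls gives $\hat f=\hat f_0$. Since $\mathbb E[Y\mathbf 1_{\tilde Y=a}]=(\mu+a\Gamma)/2$, on the event above every classifier $g$ satisfies

$$c_g=\sum_{a=\pm1}\frac{\mu+a\Gamma}{2M_a}\sum_{x:f^*(x)=a}g(x)=\frac\Gamma M\langle g,f^*\rangle+o(1).$$

Therefore

$$\mathbb E|c_{\hat f}|\le\Pr(f^*\in\mathcal U)+\mathbb E|\langle\hat f_0,f^*\rangle|/M+o(1),$$

and the right-hand side may be evaluated in the ideal experiment.

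There, condition on the sample, the decoys and the learner's random seed. This fixes $\mathcal U$ and $\hat f_0$, and leaves $f^*\sim P$. The first term is then $\mathbb E[P(\mathcal U)]$. Outside $I\cup I'$, the coordinates of $f^*$ are independent with mean $b$, so the second term is at most $2n/M+b+M^{-1/2}=o(1)$. ∎

The next two proofs use a variance bound. For $0\le u\le4$,

$$u\ln^2u\le4(u\ln u-u+1).$$

Indeed, the right side minus the left side vanishes at $u=1$ and has derivative $(2-\ln u)\ln u$. For any law $\nu$ on $\{\pm1\}$ we have $\nu/\nu_b\le4$. Substituting $u=\nu/\nu_b$ and averaging under $\nu_b$ gives

$$\operatorname{Var}_\nu\ln(\nu/\nu_b)\le4D(\nu\|\nu_b). \tag{8}$$

**Proof of Lemma 4.** Since $\beta,b\to0$,

$$K=(1+o(1))\,n(\beta-b)^2/2=(s/2+o(1))L .$$

Under $P$, each of $W_I$ and $W_{I'}$ is a sum of independent terms. Its mean is $K$, and its variance is at most $4K$ by Eq. (8). Chebyshev's inequality gives $P(\mathcal T^c)\le8K/L^{4/3}=o(1)$. On $\mathcal T$,

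$$\ln(P_1/P_0)=W_I+W_{I'}\le2K+2L^{2/3}=(s+o(1))L .$$

∎

**Proof of Lemma 5.** Let $H=\{g:\langle w,g\rangle>h\}$ be nonempty, and write $P_0(H)\le\frac14e^{-\ell}$ with $\ell=(1-o(1))L\ge4$.

*A product measure that is large on $H$.* Consider the product measures $Q_t\propto e^{t\langle w,g\rangle}P_0$. We have $Q_0(H)<1/2$ and $Q_t(H)\to1$ as $t\to\infty$. Choose $t>0$ with $Q_t(H)=1/2$, and put

$$Q=Q_t,\qquad\Lambda=\ln(Q/P_0),\qquad d=\mathbb E_Q\Lambda>0 .$$

Summing Eq. (8) over the coordinates gives $\operatorname{Var}_Q\Lambda\le4d$. Thus $\mathcal G=\{|\Lambda-d|\le4\sqrt d\}$ has $Q(\mathcal G)\ge3/4$. This has two consequences.

First, $Q(H\cap\mathcal G)\ge1/4$. Hence $P_0(H)\ge\frac14e^{-d-4\sqrt d}$, and so $d+4\sqrt d\ge\ell$.

Second, $\mathcal G$ meets the complement of $H$. Since $\Lambda$ increases with $\langle w,g\rangle$, we have $\Lambda\ge d-4\sqrt d$ throughout $H$.

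If $d\le\ell$, then $d-4\sqrt d\ge\ell-8\sqrt\ell$ by the first consequence. If $d>\ell$, the same bound holds because $d-4\sqrt d$ increases for $d\ge4$. Thus $Q/P_0\ge N^{1-o(1)}$ on $H$. By Lemma 4,

$$Q/P_1\ge N^{1-s-o(1)}\quad\text{on }H\cap\mathcal T. \tag{9}$$

*Hypercontractivity.* We use the following result of Diaconis and Saloff-Coste (1996, Theorems 3.5 and A.2). Let

$$\mathsf T_t\varphi=e^{-t}\varphi+(1-e^{-t})\mathbb E_{\nu_\beta}\varphi,\qquad\gamma=\beta/\operatorname{artanh}\beta,$$

with $\gamma=1$ when $\beta=0$. Then $\|\mathsf T_t\varphi\|_q\le\|\varphi\|_2$ whenever $2\le q\le1+e^{2\gamma t}$, where norms are taken under $\nu_\beta$.

Choose $t$ with $e^{-2t}=\kappa_N$, and put $\omega=1+\kappa_N^\gamma=1+\kappa+o(1)$. This is the exponent conjugate to $1+e^{2\gamma t}$, so duality gives $\|\mathsf T_t\varphi\|_2\le\|\varphi\|_\omega$. A law on $\{\pm1\}^2$ is determined by its means and its correlation. Therefore

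$$\mathbb E_\Pi[\varphi(\tilde Y)\psi(\tilde Y')]=\langle\mathsf T_t\varphi,\mathsf T_t\psi\rangle_{\nu_\beta}\le\|\varphi\|_\omega\|\psi\|_\omega. \tag{10}$$

The ratio $Q/P_1$ is a product of one-coordinate factors, each with mean one under the corresponding marginal of $P$. Apply Eq. (10) to their $1/\omega$-th powers on each pair, and Jensen's inequality on each remaining coordinate. This gives

$$\mathbb E_P\big[(Q/P_1)^{1/\omega}\big]\le1 .$$

Markov's inequality and Eq. (9) now yield $P(H\cap\mathcal T)\le N^{-(1-s)/(1+\kappa)+o(1)}$. ∎

## Appendix D. Proof of Theorem 2

Here $M=N^{o(1)}$. Halfspaces in $\mathbb R^M$ have VC dimension $M+1$. By Sauer's lemma, they cut out at most $(2^M+1)^{M+1}\le2^{(M+1)^2}$ subsets of the cube.

A fixed set of $P_0$-measure greater than $(M+1)^2/(N-1)$ misses all the decoys with probability at most $e^{-(M+1)^2}$. Thus, with probability $1-o(1)$, every halfspace that contains no decoy has $P_0$-measure at most

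$$\frac{(M+1)^2}{N-1}=N^{-1+o(1)}.$$

No $H_t$ contains a decoy, so this bound applies to all of them, however the queries were chosen. Lemmas 4 and 5 give

$$\mathbb E[P(\mathcal U)]\le N^\tau N^{-\tau^*+o(1)}+o(1)=o(1).$$

By Lemma 3, $\mathbb E\bar R(\hat f)\ge1/2-o(1)$ on average over the random instance. The same inequality therefore holds for some fixed instance. ∎

## Appendix E. Proof of Theorem 3

We work in the ideal experiment, with $T\le N^\tau$.

**Step 1: $\mathbb E[P_0(\mathcal U)]\le T/N$.** Draw a list $g_1,\dots,g_N$ independently from $P_0$, independently of the sample and the seed. Let $E_i$ be the event that, when the learner is run with $g_i$ deleted, $g_i$ scores strictly higher than all remaining classifiers on some query. The other entries are distributed as the decoys, so $\Pr(E_i)=\mathbb E[P_0(\mathcal U)]$.

Suppose that the run on the full list never selects entry $i$. Then it coincides with the run on the shortened list, and $g_i$ is never the strict winner. Hence $E_i$ implies that the full run selects entry $i$. That run selects at most $T$ entries, so $\sum_i\Pr(E_i)\le T$.

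**Step 2: exchanging partners.** Fix the sample, the decoys and the seed. Let $g,g'$ be independent draws from $P$. Exchange their coordinates on $I'$ to obtain $\tilde g,\tilde g'$. Each of these has law $P_1$, and

$$\tilde g+\tilde g'=g+g'.$$

Partition $\mathcal U\cap\mathcal T$ into at most $T$ parts according to the first $H_t$ containing a point. By Cauchy–Schwarz, $g$ and $g'$ lie in the same part with probability at least $P(\mathcal U\cap\mathcal T)^2/T$.

On that event, linearity places at least one of $\tilde g,\tilde g'$ in the corresponding $H_t$. Both lie in $\mathcal T$, because $\mathcal T$ constrains $I$ and $I'$ separately. Using Lemma 4,

$$\frac{P(\mathcal U\cap\mathcal T)^2}T\le2P_1(\mathcal U\cap\mathcal T)\le2N^{s+o(1)}P_0(\mathcal U).$$

Step 1, Jensen's inequality and Lemma 4 now give

$$\mathbb E[P(\mathcal U)]\le T\,N^{-(1-s)/2+o(1)}+o(1)=o(1).$$

Lemma 3 and averaging over instances complete the proof. ∎
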